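# The Value of a Truthful Report in Non-Realizable Classification Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical points protocol of Dong, Hartline and Vijayaraghavan uses a defendant's report of the responsive documents to limit the disclosure of non-responsive ones. On linearly separable data it is truthful document by document: no misreport makes any document less likely to be disclosed. We show that requiring this guarantee on all labelings sharply limits what the report can save.

Consider any randomized protocol for $N$ documents that is truthful in this sense and misses, in expectation, at most $\mathrm{err}+t$ responsive documents, where $\mathrm{err}$ counts the errors of the best classifier in a class $\mathcal H$. Then some protocol that ignores the defendant misses at most $(1+\varepsilon)(\mathrm{err}+t)+\varepsilon$, and its non-responsive disclosure is larger by a factor of only $O(\varepsilon^{-2}\log^3N\log(N|\mathcal H|))$. On realizable labelings the comparison is instance by instance. On other labelings it is against any bound on disclosure that is concave and nondecreasing in the distance to a classifier. For linear classifiers in $\mathbb R^d$ and fixed $\varepsilon$ the factor is $O(d\log^4N)$, and for $t=\Theta(N)$ a factor $\Omega(d/\log N)$ can be necessary. The simulating protocol is not claimed to be computationally efficient.

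## 1 Introduction

In electronic discovery a plaintiff, Bob, asks a defendant, Alice, for the documents that are responsive to a request. Bob can recognize a responsive document when he sees one, but each non-responsive document he sees costs Alice some privacy. Dong, Hartline and Vijayaraghavan (2022) place a trusted party, Trent, between them. Trent holds all the documents, receives Alice's report of the responsive ones, and decides what Bob sees.

When a linear classifier labels every document correctly, their *critical points protocol* gives Bob all the responsive documents. The only others he sees are those whose label could be flipped without destroying separability. The report can be worth a great deal here. Suppose that $N$ documents lie on a circle and one of them is responsive. With the report, Bob sees two non-responsive documents. Without it, he must look through about $N/2$.

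The protocol also has a strong incentive guarantee: every report leads to a superset of the documents that the true report leads to. Alice therefore has no reason to lie, whichever documents she most wants to keep from Bob. This matters because a single damaging email may outweigh the rest of the corpus.

The main question left open in that paper is what happens when no classifier is perfect. Some responsive documents must then be allowed to go missing, and one would not want Alice to choose which. We therefore study randomized protocols with two properties, each required on every labeling.

1. (Correct) In expectation, Bob misses at most $t$ more responsive documents than the best classifier makes errors.
2. (Truthful) No misreport lowers the probability that any one document is disclosed.

One way to be truthful is to ignore Alice. Trent then runs an active learning algorithm with Bob as the only reviewer. We call such a protocol *report-free*.

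Our main result (Theorem 3) is that every correct and truthful protocol can be simulated by a report-free one. The simulation nearly preserves correctness and increases disclosure by a factor of $\log|\mathcal H|$, up to logarithms in $N$. It holds for every corpus, every hypothesis class $\mathcal H$, and adversarial label noise. On a realizable labeling the benchmark is the original protocol's disclosure on that same labeling. On a noisy labeling it is a concave bound on that protocol's disclosure around a classifier (Definition 2). For linear classifiers, a truthful report is thus worth at most a factor of about $d$, whereas under a promise of separability it is worth a factor of order $N$ in the plane.

Two further results complete the picture. Under a prior on realizable labelings, an idealized form of continuous active learning already competes with every correct and truthful protocol. As a consequence, no such protocol comes close to the disclosure of the critical points protocol on all separable inputs (Section 3). In the other direction, when $t$ is a small constant fraction of $N$, a truthful protocol can save a factor $\Omega(d/\log N)$ for linear classifiers (Section 4).

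The proof superimposes labelings. Suppose that Trent cannot cheaply tell two plausible labelings apart. If the truth were a combination of the two, Alice could report either one with little risk. Truthfulness then forces the protocol to withhold whatever either report would have withheld. By correctness, little is lost by disclosing only what both reports would disclose, and Trent can predict that without Alice.

**Related Work.** Dong, Hartline, Shan and Vijayaraghavan (2024) give non-realizable protocols in one dimension. Our notion of correctness is an in-expectation form of their recall guarantee. Bhandari and Shan (2025) treat general classes and bound disclosure by a robust leave-one-out dimension. Both papers measure Alice's loss by counting documents, as does the revelation principle of Dong et al. (2022). Our results concern the stronger, document-by-document guarantee, and do not apply to protocols that are truthful only for a count.

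Report-free protocols are the auditing algorithms of Sabato, Sarwate and Srebro (2013). Hegedüs (1995) and Hanneke (2007) convert small certificates into active learning algorithms. Their bounds depend on the worst certificate over all labelings. In the circle example the all-negative labeling needs $N$ documents, so those bounds say nothing about the cheap instances. For deterministic protocols, truthfulness partitions the labelings into subcubes, and our simulation is related in spirit to that of Aho, Ullman and Yannakakis (1983).

Our exploration rule adapts information-directed sampling (Russo and Van Roy, 2018). Passing from a Bayesian information bound to a worst-case bound by the minimax theorem follows Bubeck, Dekel, Koren and Peres (2015) and Lattimore and Szepesvári (2019). The protocol of Section 4 combines exponential weights (McSherry and Talwar, 2007) with random checks, as in the selective verification of Fotakis, Tzamos and Zampetakis (2016).

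## 2 Report-Free Simulation: Definitions, Protocol and Guarantees

Let $S$ be a set of $N\ge2$ documents. A *labeling* is the set $Y\subseteq S$ of responsive, or *positive*, documents. The others are *negative*. We identify a classifier with the set it labels positive, so a hypothesis class is a nonempty family $\mathcal H\subseteq2^S$. Let
$$\mathrm{err}(Y)=\min_{h\in\mathcal H}|Y\triangle h|,$$
and call $Y$ *realizable* if $Y\in\mathcal H$. For linear classifiers in $\mathbb R^d$, Sauer's lemma gives $|\mathcal H|\le(N+1)^{d+1}$.

In a protocol, Alice sends Trent a report $A\subseteq S$. Trent then discloses documents one at a time and learns their true labels from Bob, or from the court in case of a dispute. His choices, including when to finish, depend only on $A$, his coins, and the labels seen so far. Longer interactions with Alice reduce to this form, since Trent can play her prescribed strategy for $A$ on her behalf.

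Let $\mathcal M(A,Y)$ be the random set disclosed on report $A$ when the truth is $Y$. Since Trent sees only the labels of disclosed documents,
$$\Pr[\mathcal M(A,Y)=D]=\Pr[\mathcal M(A,A)=D]\qquad\text{whenever }D\cap(A\triangle Y)=\emptyset.\tag{1}$$
Write
$$\mathrm{miss}_{\mathcal M}(Y)=\mathbb E\,|Y\setminus\mathcal M(Y,Y)|,\qquad \mathrm{neg}_{\mathcal M}(Y)=\mathbb E\,|\mathcal M(Y,Y)\setminus Y|.$$

**Definition 1.** Let $t\ge0$. A protocol $\mathcal M$ is

1. *$t$-correct* if $\mathrm{miss}_{\mathcal M}(Y)\le\mathrm{err}(Y)+t$ for all $Y\subseteq S$;
2. *truthful* if $\Pr[x\in\mathcal M(Y,Y)]\le\Pr[x\in\mathcal M(A,Y)]$ for all $A,Y\subseteq S$ and $x\in S$;
3. *report-free* if it ignores $A$.

Equivalently, $\mathcal M$ is truthful if the true report minimizes Alice's expected cost for every assignment of nonnegative disclosure costs to documents.

**Definition 2.** A *disclosure bound* for $\mathcal M$ is a family of concave nondecreasing functions $\kappa_h:[0,\infty)\to[1,N]$, one for each $h\in\mathcal H$, such that $\mathrm{neg}_{\mathcal M}(Y)\le\kappa_h(|Y\triangle h|)$ for all $Y$ and $h$. Its value at $Y$ is
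$$k(Y)=\min_{h\in\mathcal H}\kappa_h(|Y\triangle h|).$$

A typical bound is a cost that depends on $h$, plus a cost per label that disagrees with $h$, capped at $N$. Every protocol has the disclosure bound $\kappa_h(e)=\min\{N,\ \max\{1,\mathrm{neg}_{\mathcal M}(h)\}+Ne\}$. For this choice, $k(Y)\le\max\{1,\mathrm{neg}_{\mathcal M}(Y)\}$ on every realizable $Y$. We will use that concavity gives $\kappa_h(\lambda e)\le\lambda\kappa_h(e)$ for $\lambda\ge1$.

**Theorem 3.** *Let $\mathcal M$ be truthful and $t$-correct, and fix a disclosure bound for it. For every $\varepsilon\in(0,1]$ there is a report-free protocol $\mathcal M'$ such that, for every $Y\subseteq S$,*
$$\mathrm{miss}_{\mathcal M'}(Y)\le(1+\varepsilon)(\mathrm{err}(Y)+t)+\varepsilon,$$
$$\mathrm{neg}_{\mathcal M'}(Y)\le O\!\left(\varepsilon^{-2}\log^3N\,\log(N|\mathcal H|)\right)k(Y).$$
*The implied constant is absolute.*

The protocol $\mathcal M'$ is not told $\mathrm{err}(Y)$, $k(Y)$ or $|Y|$. It decides for itself when to finish, using the following procedure. For the rest of this section, $\mathcal M$ and its disclosure bound are as in the theorem.

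**Lemma 4.** *There is an absolute constant $C\ge60$ with the following property. Let $\ell\ge1$ and $0<\delta\le1/240$, and suppose that a set $R$ of documents has been disclosed and labeled. There is a randomized report-free procedure* Round$(\ell,\delta)$ *that discloses further documents and then announces "stop" or "continue". For any $Y$ consistent with the labels of $R$, let $s$ and $s'$ be the numbers of undisclosed positives before and after the procedure. Then:*

*(a) it discloses at most $C\ell\delta^{-2}\log(N|\mathcal H|)$ negatives in expectation;*

*(b) if $k(Y)\le\ell$, it announces "continue" with probability at most $1/4$;*

*(c) $\mathbb E\big[(s'-\mathrm{err}(Y)-t)\,\mathbf 1\{\text{stop}\}\big]\le C\delta(s+1)$.*

> **Algorithm 1: Report-Free Protocol**
>
> 1. Set $\delta=\varepsilon/(4C(\log_2N+3))$ and $J=\lceil\log_2N\rceil+1$.
> 2. Perform $J$ sweeps. In a sweep, Trent runs Round$(\ell,\delta)$ for $\ell=1,2,4,\dots$ until a round announces "stop".

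*Proof of Theorem 3.* Fix $Y$, and let $i^*=\lceil\log_2k(Y)\rceil$. By (b), a sweep reaches $\ell=2^{i^*+j}$ with probability at most $4^{-j}$. So it has at most $\log_2N+3$ rounds in expectation, and the expected sum of its values of $\ell$ is at most $3\cdot2^{i^*}\le6k(Y)$. Summing (a) over the $J$ sweeps gives the bound on disclosure.

Let $s_i$ be the number of undisclosed positives after $i$ sweeps, and let $\beta=\varepsilon/4$. Almost surely, exactly one round of a sweep announces "stop". Summing (c) over the rounds that are reached gives
$$\mathbb E[s_{i+1}]\le\mathrm{err}(Y)+t+\beta(\mathbb E[s_i]+1).$$
Since $s_0\le N$ and $\beta^JN\le\beta$,
$$\mathbb E[s_J]\le\beta+\frac{\mathrm{err}(Y)+t+\beta}{1-\beta}\le(1+\varepsilon)(\mathrm{err}(Y)+t)+\varepsilon.\qquad\blacksquare$$

It remains to prove Lemma 4. Section 2.1 extracts inequalities from truthfulness. Section 2.2 uses them to find one set of documents that serves most of the labelings Trent cannot cheaply distinguish. Section 2.3 shows how Trent reaches that situation.

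### 2.1 Truthful Protocols

Let $p_x(Y)=\Pr[x\in\mathcal M(Y,Y)]$.

**Lemma 5.** *(a) The probability $p_x(Y)$ does not depend on whether $x\in Y$.*

*(b) For all $A$, $Y$ and $x$, we have $p_x(Y)\le\sum_{z\in\{x\}\cup(A\triangle Y)}p_z(A)$.*

*Proof.* By truthfulness and (1),
$$1-p_x(Y)\ge\Pr[x\notin\mathcal M(A,Y)]\ge\Pr\big[\mathcal M(A,A)\text{ avoids }\{x\}\cup(A\triangle Y)\big].$$
A union bound gives (b). When $A\triangle Y=\{x\}$, part (b) reads $p_x(Y)\le p_x(A)$. Exchanging $A$ and $Y$ gives (a). $\blacksquare$

We will run $\mathcal M$, in the analysis only, on labelings with independent labels. For $q\in[0,1]^S$, write $Y\sim q$ if each $x$ is *negative* with probability $q_x$, independently. Put $p_x(q)=\mathbb E_{Y\sim q}\,p_x(Y)$ and
$$\mathrm{err}_h(q)=\mathbb E_{Y\sim q}|Y\triangle h|=\sum_{x\in h}q_x+\sum_{x\notin h}(1-q_x).$$
Operations on vectors are coordinatewise. An unmarked $\sum$ sums the coordinates over $S$, and $\sum_T$ sums them over $T$. We write $v_+=\max\{v,0\}$.

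**Lemma 6.** *Let $q,q^*\in[0,1]^S$, $h\in\mathcal H$ and $p^*=p(q^*)$. Then*

*(a) $\sum p(q)\,q\le\kappa_h(\mathrm{err}_h(q))$;*

*(b) $p^*_x\le p_x(q)+\sum p(q)\,|q^*-q|$ for every $x$;*

*(c) $\sum(1-q)(1-p^*)\le\mathrm{err}_h(q)+t+\sum(q-q^*)_+\,p^*+2\sum_h(q^*-q)_+$.*

*Proof.* By Lemma 5(a), when $Y\sim q$ the variable $p_x(Y)$ is independent of the label of $x$. Hence
$$\mathbb E\,\mathrm{neg}_{\mathcal M}(Y)=\sum p(q)\,q,\qquad\mathbb E\,\mathrm{miss}_{\mathcal M}(Y)=\sum(1-q)(1-p(q)).$$
Part (a) follows from the first identity and Jensen's inequality.

For (b), couple $A\sim q$ and $Y\sim q^*$ independently across documents so that $\Pr[z\in A\triangle Y]=|q_z^*-q_z|$. This event is independent of $p_z(A)$. Take expectations in Lemma 5(b).

For (c), correctness and the second identity give $\sum(1-q^*)(1-p^*)\le\mathrm{err}_h(q^*)+t$. Rearranging,
$$\sum(1-q)(1-p^*)\le\mathrm{err}_h(q)+t+\sum\nolimits_{S\setminus h}(q-q^*)\,p^*+\sum\nolimits_h(q^*-q)(2-p^*),$$
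which implies the claim. $\blacksquare$

### 2.2 Superimposed Labelings

Fix $k\ge1$, $0<\delta\le1/240$ and a base vector $\bar q\in[0,1]^S$. Put $\gamma=\delta/k$. A *profile* is a vector $a\in[0,\infty)^S$ such that $q^a=a\bar q$ lies in $[0,1]^S$. Define
$$p^a=p(q^a),\qquad u^a=(1-a)_+\,\bar q,\qquad U_a=\sum u^a.$$
Thus $U_a$ is the positive mass that the profile adds to the base vector.

Let $h_a$ minimize $\kappa_h(\mathrm{err}_h(q^a))$, and let $e_a=\mathrm{err}_{h_a}(q^a)$. The profile is *$K$-cheap* if $\kappa_{h_a}(e_a)\le K$. A random profile, always finitely supported, is *$\eta$-flat* if $\mathbb E|a_x-1|\le\eta$ for every $x$.

One weighted norm will control all our error terms. For $r\in[0,\infty)^S$, let
$$\langle r\rangle_a=\sum w^a\,|r-1|,\qquad\text{where}\quad w^a=p^aq^a+\frac{u^a}{U_a+1}+\frac{\mathbf 1_{h_a}\,q^a}{e_a+1}.$$
If $a$ is $K$-cheap, then $\sum w^a\le K+2$ by Lemma 6(a). For all profiles $a,b$,
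$$p_x\big(\min\{1,rq^a\}\big)\le p^a_x+\langle r\rangle_a,\tag{2}$$
$$\sum u^a|r-1|\le(U_a+1)\langle r\rangle_a,\tag{3}$$
$$\sum u^ap^b\le\langle a\rangle_b+(U_a+1)\langle b\rangle_a.\tag{4}$$
Here (2) is Lemma 6(b), because $|\min\{1,rq^a\}-q^a|\le q^a|r-1|$. Inequality (3) is immediate. For (4), use $p^b\le p^bb+|b-1|$ and $u^ab=(1-a)_+q^b$.

Superimposing two profiles shows that cheap, flat profiles may be assumed to add little positive mass.

**Lemma 7.** *Suppose that some $\gamma$-flat random profile is always $k$-cheap. Then some $4\gamma$-flat random profile $a$ is always $5k$-cheap and always has $U_a\le4(t+1)$.*

*Proof.* Let $a,b$ be independent copies of the given profile. Each of $\langle b\rangle_a$ and $\langle a\rangle_b$ has expectation at most $3k\gamma=3\delta$. By symmetry and Markov's inequality, with probability at least $1/2-60\delta\ge1/4$ we have
$$U_b\le U_a,\qquad\langle b\rangle_a\le0.1,\qquad\langle a\rangle_b\le0.1.$$
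Fix such a pair. Apply Lemma 6(c) with $q=q^a$, $h=h_a$ and $q^*=\min\{1,ab\bar q\}$. By (2), both $p^*\le p^a+0.1$ and $p^*\le p^b+0.1$.

Since $1-q^a\ge u^a$, inequality (4) shows that the left side is at least
$$\sum u^a(1-p^*)\ge0.9\,U_a-\sum u^ap^b\ge0.8\,U_a-0.2.$$
On the right side, $(q^a-q^*)_+=q^a(1-b)_+=au^b$. Hence, using (3),
$$\sum(q^a-q^*)_+\,p^*\le\langle b\rangle_a+0.1\sum au^b\le0.1+0.1\,(1.1\,U_a+0.1).$$
The last term is at most $2\sum_{h_a}q^a|b-1|\le0.2(e_a+1)$. Together these give $0.69\,U_a\le1.2\,e_a+t+0.51$, and so
$$U_a\le2(e_a+t+1).\tag{5}$$

Event (5) depends only on $a$ and has probability at least $1/4$. Condition on it, which leaves a $4\gamma$-flat random profile. If $e_a<t+1$, then $U_a\le4(t+1)$ and we keep $a$. Otherwise $U_a\le4e_a$, and we replace $a$ by $\max\{a,1\}$. The new profile adds no positive mass, and no coordinate moves further from $1$. Its error against the old $h_a$ is at most $e_a+U_a\le5e_a$, so it is $5k$-cheap. $\blacksquare$

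Next we superimpose three profiles. The third need not be cheap, which is what will let Trent stop safely without knowing $k(Y)$.

**Lemma 8.** *Suppose that some $\gamma$-flat random profile is always $k$-cheap. Then there is a set $W\subseteq S$ with $\sum_W\bar q\le5k/\delta$ and the following property. For every $\gamma$-flat random profile $c$ there is a function $\zeta=\zeta(c)\in[0,1]$ with $\mathbb E\zeta\le2200\,\delta$ such that, for all $h\in\mathcal H$,*
$$(1-\zeta)\sum\nolimits_{S\setminus W}(1-q^c)\le\mathrm{err}_h(q^c)+t+\zeta.\tag{6}$$

*Proof.* Let $a,b$ be copies of the random profile from Lemma 7, with $a,b,c$ independent. Define
$$W=\{x:\ \mathbb E[p^a_x\,a_x]\ge\delta\}.$$
Then $\delta\sum_W\bar q\le\mathbb E\sum p^aq^a\le5k$. For $x\notin W$, we have $\mathbb E\,p^a_x\le\delta+\mathbb E|a_x-1|\le5\delta$.

For any two distinct vectors $r,r'$ among $a,b,c$, independence gives $\mathbb E|r_xr'_x-1|\le(1+4\gamma)^2-1\le9\gamma$. Also $\sum w^a\le7k$ and $\sum w^b\le7k$. Therefore
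$$Z=\langle b\rangle_a+\langle c\rangle_a+\langle bc\rangle_a+\langle a\rangle_b+\langle c\rangle_b+\langle ac\rangle_b$$
satisfies $\mathbb EZ\le2(28+7+63)\delta=196\,\delta$.

Write $m=\sum_{S\setminus W}(1-q^c)$ and $e=\mathrm{err}_h(q^c)$. Apply Lemma 6(c) with $q=q^c$ and $q^*=\min\{1,abc\bar q\}$. By (2),
$$p^*\le p^a+\langle bc\rangle_a,\qquad p^*\le p^b+\langle ac\rangle_b.$$
So the left side is at least $m-\sum_{S\setminus W}(1-q^c)p^a-mZ$.

On the right side, $(1-ab)_+\le(1-a)_++(1-b)_+$ gives $(q^c-q^*)_+\le c(u^a+u^b)$. By (3) and (4),
$$\sum c\,u^ap^*\le\sum u^a|c-1|+\sum u^ap^b+U_a\langle ac\rangle_b\le(U_a+1)Z\le5(t+1)Z.$$
The same bound holds for $\sum c\,u^bp^*$. The last term in Lemma 6(c) is at most $2\sum_hq^c|ab-1|$.

Now average over $a$ and $b$ with $c$ fixed, and let $Z_c=\mathbb E[Z\mid c]$. We obtain
$$m-e-t\le(5\delta+Z_c)\,m+10(t+1)Z_c+18\,\delta e.$$
If the left side is positive, then $e\le m$ and $t\le m$. So in all cases $m-e-t\le(23\delta+11Z_c)(m+1)$. Take $\zeta=\min\{1,\,23\delta+11Z_c\}$, noting that (6) is trivial when $\zeta=1$. Its expectation is at most $(23+11\cdot196)\delta\le2200\,\delta$. $\blacksquare$

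### 2.3 One Round of Review

*Proof of Lemma 4.* Put
$$k=2\ell,\qquad\rho=\frac{\delta^2}{36k},\qquad\Lambda=\ln\big(3|\mathcal H|(N+1)^2\big),\qquad K=\frac\Lambda\rho+\frac{5k}\delta.$$

**A game.** Trent chooses a deterministic procedure. An adversary chooses a labeling $Y$ consistent with $R$ and a test $j\in\{1,2,3\}$, where $j=1$ is allowed only if $k(Y)\le\ell$. Trent's losses under the three tests are, respectively,
$$\mathbf 1\{\text{continue}\},\qquad\frac{(s'-\mathrm{err}(Y)-t)\,\mathbf 1\{\text{stop}\}}{12\cdot2204\,\delta\,(s+1)},\qquad\frac{\text{negatives disclosed}}{12K}.$$
A mixed strategy with expected loss at most $1/4$ against every $(Y,j)$ satisfies (a), (b) and (c) for a suitable $C$. The game is finite. By the minimax theorem it suffices to achieve expected loss $1/4$ against each known prior on $(Y,j)$.

Fix a prior. The *type* of $(Y,j)$ is $\theta=(j,h,e,s)$. Here $h$ attains $k(Y)$ if $j=1$ and attains $\mathrm{err}(Y)$ otherwise, with ties broken in a fixed way, $e=|Y\triangle h|$, and $s=|Y\setminus R|$. The entropy of $\theta$ is at most $\Lambda$ nats.

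Conditional on the labels seen so far, define
$$\bar q_x=\Pr[x\notin Y],\qquad\hat q^\theta_x=\Pr[x\notin Y\mid\theta],\qquad I_x=\mathbb E_\theta\,\mathrm{kl}(\hat q^\theta_x\,\|\,\bar q_x),$$
where $\mathrm{kl}$ is the binary relative entropy. Thus $I_x$ is the mutual information between the type and the label of $x$.

> **Algorithm 2: Response to a Prior**
>
> 1. While some document has $I_x>\rho\,\bar q_x$, disclose it and update the posterior.
> 2. If the posterior probability of $j=1$ is below $1/12$, announce "continue".
> 3. Otherwise disclose the set $W$ constructed below, and announce "stop".

A disclosed document has $I_x=0$, so Step 1 terminates. Each of its disclosures is negative with probability $\bar q_x$ and reduces the entropy of $\theta$ by $I_x>\rho\bar q_x$ in expectation. So Step 1 discloses at most $\Lambda/\rho$ negatives in expectation.

**Constructing $W$.** Fix a history that reaches Step 3, so that $I_x\le\rho\bar q_x$ for all $x$. Let $v_x=\min\{\bar q_x,1-\bar q_x\}$. We erase the small deviations of $\hat q^\theta$ from $\bar q$ by setting
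$$q^\theta_x=\begin{cases}\bar q_x&\text{if }|\hat q^\theta_x-\bar q_x|\le\delta v_x,\\ \hat q^\theta_x&\text{otherwise.}\end{cases}$$
In the first case $\min\{\hat q^\theta_x,1-\hat q^\theta_x\}\ge v_x/2$. So in both cases $|q^\theta_x-\hat q^\theta_x|\le2\delta\min\{\hat q^\theta_x,1-\hat q^\theta_x\}$. By linearity of expectation, $\mathrm{err}_h(\hat q^\theta)=e$ for $\theta=(j,h,e,s)$; this needs no independence among the true labels. Hence
$$1-q^\theta\ge(1-2\delta)(1-\hat q^\theta),\qquad\mathrm{err}_h(q^\theta)\le(1+2\delta)e.\tag{7}$$

The deviations that remain are controlled by information. Suppose $\Delta=|\hat q^\theta_x-\bar q_x|>\delta v_x$. The function $\xi\mapsto\mathrm{kl}(\xi\|\bar q_x)$ has second derivative $1/(\xi(1-\xi))\ge1/(v_x+\Delta)$ between $\bar q_x$ and $\hat q^\theta_x$. So
$$\mathrm{kl}(\hat q^\theta_x\|\bar q_x)\ge\frac{\Delta^2}{2(v_x+\Delta)}\ge\frac{\delta\Delta}3.$$
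Define the profile $c^\theta=q^\theta/\bar q$, with $0/0=1$. For $\bar q_x>0$ the last bound gives
$$\mathbb E_\theta|c^\theta_x-1|\le\frac{3I_x}{\delta\bar q_x}\le\frac{3\rho}\delta=\frac\delta{12k}.$$

Thus $c^\theta$ is $(\delta/k)$-flat, both under the posterior and after conditioning on $j=1$. When $j=1$, (7) gives $\kappa_h(\mathrm{err}_h(q^\theta))\le2\kappa_h(e)\le k$, so $c^\theta$ is $k$-cheap. Lemma 8 therefore applies and supplies $W$. Disclosing $W$ costs at most $5k/\delta$ negatives in expectation.

**The three losses.** By the rule in Step 2, $\Pr[j=1\text{ and continue}]\le1/12$. The expected number of negatives disclosed is at most $K$, so the third test also contributes at most $1/12$.

For the second test, fix a history that reaches Step 3 and a type with $j=2$, so that $e=\mathrm{err}(Y)$. Let $\hat m$ be the conditional expectation of $s'$. Then $\hat m\le s$ and $\hat m\le\sum_{S\setminus W}(1-\hat q^\theta)$. Apply (6) to $c^\theta$ under the full posterior, and use (7):
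$$(1-\zeta)(1-2\delta)\,\hat m\le(1+2\delta)e+t+\zeta.$$
Hence $\hat m-e-t\le(\zeta+2\delta)\hat m+2\delta e+\zeta$. If the left side is positive, then $e\le\hat m\le s$. So in all cases
$$\hat m-e-t\le(\zeta+4\delta)(s+1).$$
Since $\zeta\ge0$ and $\mathbb E[\zeta+4\delta]\le2204\,\delta$, the second test contributes at most $1/12$. The total expected loss is at most $1/4$. $\blacksquare$

## 3 Guarantees for Continuous Active Learning

Continuous active learning (Cormack and Grossman, 2014) repeatedly reviews the documents that currently look most likely to be responsive. For priors on realizable labelings, a Bayesian idealization of this method can take the place of the minimax construction, with an additional loss in recall. It needs no access to the protocol it competes with.

> **Algorithm 3: Continuous Active Learning with Prior $\mu$ and Threshold $\tau$**
>
> While some undisclosed document has posterior probability greater than $\tau$ of being positive, disclose the most probable one and update the posterior.

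**Theorem 9.** *Let $\mu$ be a distribution on realizable labelings with at most $P$ positives, and let $0<\tau<1$. Suppose that some truthful $t$-correct protocol $\mathcal M$ has $\mathbb E_{Y\sim\mu}\,\mathrm{neg}_{\mathcal M}(Y)\le k$. Then, in expectation over $Y\sim\mu$, Algorithm 3 discloses at most $\ln|\mathcal H|/\tau$ negatives and misses at most $(t+2k\tau P)/(1-\tau)$ positives.*

For $k\ge1$ and $\varepsilon\in(0,1]$, the choice $\tau=\varepsilon/(2k)$ gives disclosure at most $2k\ln|\mathcal H|/\varepsilon$ and at most $(1+\varepsilon)(t+\varepsilon P)$ misses.

*Proof.* Each negative answer multiplies the prior mass of the consistent labelings by at most $1-\tau$. So on $Y$ there are at most $\ln(1/\mu(Y))/\tau$ negative answers. The expectation of this bound is at most $\ln|\mathcal H|/\tau$.

Fix a final history with disclosed set $R$, and draw $A,B$ independently from the posterior. Let
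$$\alpha=\sum_{z\in B\setminus A}p_z(A),\qquad\beta=\sum_{z\in A\setminus B}p_z(B).$$
Consider $\mathcal M$ on the labeling $A\cup B$. By Lemma 5(b), it discloses each document of $B\setminus A$ with probability at most $\alpha$, and each document of $A\setminus B$ with probability at most $\beta$. Since $A\in\mathcal H$, we have $\mathrm{err}(A\cup B)\le|B\setminus A|$. Correctness gives
$$(1-\alpha)|B\setminus A|+(1-\beta)|A\setminus B|\le|B\setminus A|+t,$$
and so $|A\setminus B|\le t+(\alpha+\beta)P$.

The two labelings agree on $R$, and every other document lies in $B$ with probability at most $\tau$. Therefore
$$\mathbb E[\alpha\mid A]\le\tau\,\mathrm{neg}_{\mathcal M}(A),\qquad\mathbb E\big[|A\setminus B|\ \big|\ A\big]\ge(1-\tau)|A\setminus R|.$$
The variable $\beta$ is distributed as $\alpha$. Averaging over $A$ and the history gives $(1-\tau)\,\mathbb E|A\setminus R|\le t+2k\tau P$. $\blacksquare$

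**Corollary 10.** *Place $N$ documents at distinct points of a circle, and let $\mathcal H$ be the linear classifiers of the plane. Let $P$ be an integer with $\max\{1,2t\}\le P\le N/4$, and let $Y$ be a uniformly random arc of $P$ consecutive documents. The critical points protocol discloses two negatives. Every truthful $t$-correct protocol discloses at least $N/(8P)$ negatives in expectation.*

*Proof.* The separable labelings are the arcs. So the only negatives that can be relabeled while preserving separability are the two neighbors of $Y$.

With $\tau=P/N$, Algorithm 3 discloses nothing and misses $P$ positives. If a truthful $t$-correct protocol has expected disclosure $k$, Theorem 9 gives $2k\tau\ge1-\tau-t/P\ge1/4$. $\blacksquare$

For $t=0$ and $P=1$ the gap is $N/8$ against $2$. In that case the proof uses truthfulness and correctness only on labelings with at most one error.

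## 4 A Truthful Protocol That Benefits from the Report

We now show that the dependence on $\log|\mathcal H|$ in Theorem 3 cannot be removed, even for linear classifiers.

**Theorem 11.** *Let $d\ge12$, and let $N\ge200$ be a multiple of $d$. There are $N$ points in $\mathbb R^d$ and a family $\mathcal H_0$ of linearly separable labelings with the following properties.*

*(a) Some truthful protocol misses at most $N/400$ positives in expectation on every labeling, and discloses at most $800$ negatives in expectation on every labeling in $\mathcal H_0$.*

*(b) If a report-free protocol misses at most $N/100$ positives in expectation on every labeling in $\mathcal H_0$, then on one of them it discloses at least $d/(64\ln(N+1))$ negatives in expectation.*

The protocol in (a) is $t$-correct for $t=N/400$. Any simulation with the correctness guarantee of Theorem 3 misses at most $2t+1\le N/100$ positives on $\mathcal H_0$. By (b), it must lose a factor $\Omega(d/\log N)$.

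To construct the corpus, place $N/d$ points very close to each standard basis vector. Every union of these clusters is linearly separable. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{0,1\}^d$. A greedy choice therefore gives a family $\mathcal H_0$ of at least $e^{d/8}$ unions of clusters, any two of which differ on at least $N/4$ documents.

Let $\lambda=800/N$, and define
$$D_x(A)=\min\big\{|(A\triangle h)\setminus\{x\}|:\ h\in\mathcal H_0,\ x\notin h\big\},\qquad g_x(A)=\exp\big(-\lambda(1+D_x(A))\big).$$
If every member of $\mathcal H_0$ contains $x$, set $g_x=0$.

> **Algorithm 4: Random Withholding**
>
> 1. Alice reports $A$.
> 2. Trent withholds each $x$ independently with probability $g_x(A)$ and discloses the rest.
> 3. If a disclosed label contradicts $A$, Trent discloses all of $S$.

*Proof of Theorem 11.* (a) Let $T=(A\triangle Y)\setminus\{x\}$. The document $x$ stays hidden exactly when it and all of $T$ are withheld. Since $g_z\le\exp(-\lambda)$ and $D_x(Y)\le D_x(A)+|T|$,
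$$\Pr[x\notin\mathcal M(A,Y)]\le g_x(A)\exp(-\lambda|T|)\le g_x(Y)=\Pr[x\notin\mathcal M(Y,Y)].$$
So the protocol is truthful. If $Y\in\mathcal H_0$, each negative $x$ has $D_x(Y)=0$ and is disclosed with probability at most $\lambda$. This gives the bound of $800$.

For an arbitrary $Y$, let $h$ be a nearest member of $\mathcal H_0$, at distance $r$. Every $x$ has $1+D_x(Y)\ge r$, so at most $r\exp(-\lambda r)\le1/\lambda$ documents of $Y\setminus h$ are missed in expectation. Every other member of $\mathcal H_0$ is at distance at least $N/8$ from $Y$, so each $x\in h$ has $1+D_x(Y)\ge N/8$. In total at most $N/800+N\exp(-100)\le N/400$ positives are missed.

(b) Let $K$ be the largest expected disclosure on $\mathcal H_0$. If $K>N/100$, the claim holds, so assume $K\le N/100$. By Markov's inequality, on each $h\in\mathcal H_0$ the protocol has probability at least $1/2$ of missing at most $N/25$ positives and disclosing at most $4K$ negatives. The disclosed set is then at distance less than $N/8$ from $h$, and so determines $h$.

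Fix the coins so that this happens for at least half of $\mathcal H_0$. A run of a deterministic report-free protocol is determined by the set of negatives it finds. Hence $(N+1)^{4K}\ge e^{d/8}/2$, and the claim follows from $d\ge12$. $\blacksquare$

## 5 Discussion and Open Questions

Without realizability, a protocol designer faces a choice. A correct protocol may leave Alice able to protect particular documents by misreporting. If it does not, Theorem 3 says that a review conducted by Bob and Trent alone does nearly as well, up to a factor of $\log|\mathcal H|$ and logarithms in $N$. The much larger savings of the critical points protocol depend on the promise of separability, which rules out the superimposed labelings used in our proofs.

Three questions remain. First, the simulation comes from the minimax theorem. Can it be implemented efficiently, given a learning algorithm for $\mathcal H$? Second, Theorem 11 takes $t$ proportional to $N$. Can a truthful report save a factor close to $d$ for linear classifiers when $t$ is constant? Third, our notion of truthfulness allows Alice's costs for different documents to differ without limit. It would be useful to know how the value of her report changes when the ratio between those costs is bounded.
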